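# Tight Worst-Case Rates of Damped Sinkhorn Iterations for Entropic Barycenters via Poincaré Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the damped Sinkhorn algorithm for doubly entropic Wasserstein barycenters on compact spaces, with inner and outer regularization strengths $\lambda$ and $\tau$. Iterative Bregman projections and Sinkhorn's algorithm are special cases. For Lipschitz costs and arbitrary marginals, we prove exponential convergence at a rate governed by a Poincaré constant of the marginals, measured at a scale proportional to $\lambda$. The rate is tight in the worst case over costs, up to absolute factors in the rate and in the Lipschitz constant. For smooth costs and semi-log-concave marginals satisfying a Poincaré inequality, the rate improves to the optimal order $\min(\lambda,\tau)$. Neither bound depends explicitly on the dimension, the number of marginals or the reference measure. Finally, we consider the quadratic cost and point clouds within $W_\infty$ distance $h$ of densities bounded above and below on a cube. Their dual gap after $t$ iterations is at most an exponentially decaying term plus $O(h^2/(\min(\lambda,\tau)t))$.

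## 1 Introduction

Optimal transport compares two probability measures through the cheapest way of moving one onto the other. The corresponding mean of several measures is the Wasserstein barycenter [1]. It is commonly computed by adding an entropic penalty and running a variant of Sinkhorn's algorithm. This paper asks how many iterations such a computation takes.

For a cost $c$ and $\lambda>0$, the entropic transport cost is
$$T_\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma+\lambda\,\mathrm{KL}(\gamma,\mu\otimes\nu),$$
where $\Pi(\mu,\nu)$ is the set of couplings. Fix marginals $\nu^1,\dots,\nu^k$, positive weights $w_j$ summing to one, and a reference probability measure $\pi_{\rm ref}$. The $(\lambda,\tau)$-barycenter $\mu_{\lambda,\tau}$ of Chizat [9] minimizes
$$F(\mu)=\sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\,\mathrm{KL}(\mu,\pi_{\rm ref}).$$
The classical entropic barycenter has $\tau=\lambda$, and the choice $\tau=\lambda/2$ reduces its bias.

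Chizat and Vaškevičius [11] showed that Sinkhorn iterations damped by $\eta=\min(1,\tau/\lambda)$ converge for all $\lambda,\tau>0$. Their bound on the dual gap is $O(c_\infty^2/(\min(\lambda,\tau)t))$, where $c_\infty$ is the size of the cost. For $\tau=\lambda$, their algorithm is the method of iterative Bregman projections [2], for which sublinear bounds appear in [16, 22]. The exponential rate known for the related multi-marginal Sinkhorn algorithm [6] is exponentially small in $1/\lambda$. Similar factors occur in the analysis of Newton's method for $(\lambda,\tau)$-barycenters [21]. We know of no exponential rate for barycenter iterations that is polynomial in the regularization.

More is known for two marginals. Chizat, Delalande and Vaškevičius [10] obtain a rate of order $\lambda^2$ for semiconcave costs when one marginal has a bounded log-density. They obtain order $\lambda$ in some cases, such as a log-concave marginal with the bilinear cost. Chiarini, Conforti, Greco and Tamanini [8] obtain order $\lambda^2$ under a Talagrand inequality for Lipschitz costs with bounded Hessian. They reach order $\lambda$ for quadratic costs under Hessian bounds on both log-densities.

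The results just quoted use second-order information on the cost, and they need at least one marginal that is not discrete. For two discrete marginals, iteration counts of order $1/\lambda$, up to logarithms, are known for discretized smooth data [3] and for a fixed instance as $\lambda\to0$ [23].

We identify the property of the marginals that governs the worst-case exponential rate, and we quantify what happens to this rate when the marginals are discretized.

### 1.1 Contributions

Section 2 sets up the notation. Section 3 treats Lipschitz costs, and Section 4 treats smooth costs and point clouds. Throughout, the underlying spaces are compact, and complexity is measured in iterations. Our results are as follows.

1. Theorem 1 covers $L$-Lipschitz costs and arbitrary marginals. The gap shrinks by a factor $\varepsilon$ within $O(\eta^{-1}(1+L^2P/\lambda^2)\log(1/\varepsilon))$ iterations, where $P$ is a Poincaré constant at scale $\lambda/(2L)$. To our knowledge, this is also new for Sinkhorn's algorithm.

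2. Theorem 2 gives a converse for every measure $\nu$, using a $56L$-Lipschitz cost and two marginals close to $\nu$. A rate of order $\eta\lambda^2$ therefore holds for all $1$-Lipschitz costs and all marginals comparable to $\nu$ if and only if $\nu$ satisfies a Poincaré inequality.

3. Theorem 3 gives the rate $\min(\lambda,\tau)$ for smooth costs and semi-log-concave marginals satisfying a Poincaré inequality. It tolerates bounded changes of density and fine discretizations. For such marginals and the costs $|x-y|^p$ with $0<p\le2$, it gives the rate $\eta\lambda^{2/p}$. Periodic versions of these costs attain this rate.

4. Theorem 4 concerns the quadratic cost and discretizations, at any mesh size $h$, of densities bounded above and below on a cube. Up to an exponentially decaying term, it replaces $c_\infty^2$ in the bound of [11] by $O(h^2)$. On these inputs, iterative Bregman projections find an $\varepsilon$-optimal unregularized fixed-support barycenter in $\widetilde O(1/\varepsilon+h^2/\varepsilon^2)$ iterations. The general bound is $\widetilde O(1/\varepsilon^2)$ [16].

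## 2 Background and Notation

The barycenter lives on a compact metric space $\mathcal X$, and the marginals live on a compact metric space $\mathcal Y$. The cost $c:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous. We call it $L$-Lipschitz if every $c(x,\cdot)$ is. We write
$$\operatorname{osc}f=\sup f-\inf f,\qquad c_\infty=\sup_x\operatorname{osc}c(x,\cdot),\qquad m=\min(\lambda,\tau)=\eta\lambda .$$
The letter $C$ denotes absolute constants.

For probability measures, let $J(\nu,\nu')=\mathrm{KL}(\nu,\nu')+\mathrm{KL}(\nu',\nu)$ and $\mathrm{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. We use three standard facts:

- $2\,\mathrm{TV}^2\le\mathrm{KL}$ (Pinsker's inequality);
- $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu,\nu')$;
- $\mathbf Ef^2\le2\operatorname{Var}f$ when zero is a median of $f$.

### 2.1 Entropic Optimal Transport

For a nonzero finite measure $\alpha$ on $\mathcal X$, define a potential and a probability kernel by
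$$\psi_\alpha(y)=-\lambda\log\int e^{-c(x,y)/\lambda}\alpha(dx),\qquad Q^y_\alpha(dx)=e^{(\psi_\alpha(y)-c(x,y))/\lambda}\alpha(dx).$$
Write $\nu Q_\alpha$ for the plan $\nu(dy)Q_\alpha^y(dx)$. Given $\nu$ and $\psi$, put
$$\phi_\psi(x)=-\lambda\log\int e^{(\psi(y)-c(x,y))/\lambda}\nu(dy).$$
For all $\mu,\nu$ there is a continuous $\phi^*$ with the following properties [20]. With $\alpha=e^{\phi^*/\lambda}\mu$, the plan $\nu Q_\alpha$ has $\mathcal X$-marginal $\mu$, and
$$T_\lambda(\mu,\nu)=\int\phi^*d\mu+\int\psi_\alpha\,d\nu=\max_\psi\Big\{\int\phi_\psi\,d\mu+\int\psi\,d\nu\Big\}.\tag{1}$$

Fix $\nu$. Call a triple $(\alpha,\beta,\nu')$ *balanced* if $\log(d\beta/d\alpha)$ and $\log(d\nu'/d\nu)$ are bounded and the plans $\nu Q_\alpha$ and $\nu'Q_\beta$ have the same $\mathcal X$-marginal. For such a triple, we always write
$$g=\psi_\alpha-\psi_\beta,\qquad G=\lambda\log\frac{d\beta}{d\alpha},\qquad v(y)=\mathrm{TV}(Q_\alpha^y,Q_\beta^y),\qquad J=J(\nu,\nu'),$$
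$$\Sigma=\lambda\int\mathrm{KL}(Q^y_\alpha,Q^y_\beta)\,\nu(dy)+\lambda\int\mathrm{KL}(Q^y_\beta,Q^y_\alpha)\,\nu'(dy).$$
We have $\lambda\log(dQ_\alpha^y/dQ_\beta^y)=g(y)-G(x)$, and the two integrals of $G$ cancel. Hence
$$\Sigma=\int g\,d(\nu-\nu').\tag{2}$$
Symmetrized entropy identities of this kind are familiar from the stability theory of entropic plans; see [15].

### 2.2 Doubly Regularized Entropic Barycenters

For $\boldsymbol\psi=(\psi^1,\dots,\psi^k)$, let $\phi^j=\phi_{\psi^j}$, computed with $\nu^j$. Define
$$\mu_{\boldsymbol\psi}=Z_{\boldsymbol\psi}^{-1}e^{-\sum_jw_j\phi^j/\tau}\pi_{\rm ref},\qquad E(\boldsymbol\psi)=\sum_jw_j\int\psi^jd\nu^j-\tau\log Z_{\boldsymbol\psi},$$
where $Z_{\boldsymbol\psi}$ normalizes $\mu_{\boldsymbol\psi}$. The plan $\gamma^j_{\boldsymbol\psi}=e^{(\phi^j+\psi^j-c)/\lambda}\mu_{\boldsymbol\psi}\otimes\nu^j$ has $\mathcal X$-marginal $\mu_{\boldsymbol\psi}$. Denote its other marginal by $\nu^j_{\boldsymbol\psi}$. By substitution,
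$$F(\mu)-E(\boldsymbol\psi)=\tau\,\mathrm{KL}(\mu,\mu_{\boldsymbol\psi})+\sum_jw_j\Big[T_\lambda(\mu,\nu^j)-\int\phi^jd\mu-\int\psi^jd\nu^j\Big].\tag{3}$$
Each bracket is nonnegative by (1).

We also allow $\tau=\infty$. Then $\mu$ is constrained to equal $\pi_{\rm ref}$, the terms $\tau\,\mathrm{KL}$ vanish, and $-\tau\log Z_{\boldsymbol\psi}$ means $\sum_jw_j\int\phi^jd\pi_{\rm ref}$. With $k=1$, this is two-marginal entropic transport.

### 2.3 Poincaré Inequalities

For a Lipschitz function $f$ on $\mathcal Y$ and $r>0$, define its slope at scale $r$ by
$$|\nabla_rf|(y)=\sup_{y'\ne y}\frac{|f(y')-f(y)|}{r\,(e^{\operatorname{dist}(y,y')/r}-1)}.$$
Let $|\nabla_0f|(y)=\limsup_{y'\to y}|f(y')-f(y)|/\operatorname{dist}(y,y')$, with value zero at isolated points. For $r\ge0$, let $P_r(\nu)$ be the least constant such that
$$\operatorname{Var}_\nu f\le P_r(\nu)\int|\nabla_rf|^2d\nu\qquad\text{for all Lipschitz }f.$$

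Thus $P_0$ is the usual Poincaré constant. For $r>0$ we have $P_r(\nu)\le r^2e^{2\operatorname{diam}(\mathcal Y)/r}$, so $P_r$ is finite even for discrete measures. As $r\downarrow0$, the slope $|\nabla_rf|$ decreases to $|\nabla_0f|$. Dominated convergence then gives
$$\sup_{r>0}P_r(\nu)=\lim_{r\downarrow0}P_r(\nu)=P_0(\nu).\tag{4}$$

## 3 Damped Sinkhorn Scheme with Lipschitz Costs

We analyze the algorithm of [11], allowing an arbitrary initialization.

> **Algorithm 1 (Damped Sinkhorn scheme).** Start from continuous potentials $\boldsymbol\psi_0$. For $t=0,1,\dots$, compute $\mu_t=\mu_{\boldsymbol\psi_t}$ and $\nu^j_t=\nu^j_{\boldsymbol\psi_t}$, and set
> $$\psi^j_{t+1}=\psi^j_t-m\log\frac{d\nu^j_t}{d\nu^j},\qquad j=1,\dots,k.$$

Let $\delta_t=\min F-E(\boldsymbol\psi_t)$. By (3), $\mathrm{KL}(\mu_{\lambda,\tau},\mu_t)\le\delta_t/\tau$, as in [11, Lemma 1]. If $\boldsymbol\psi_0=0$, then using product couplings in (3) with $\mu=\mu_0$ gives $\delta_0\le c_\infty$.

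**Theorem 1.** *Let $c$ be $L$-Lipschitz, let $r=\lambda/(2L)$, and let $P=\max_jP_r(\nu^j)$. For all $\lambda>0$, $\tau\in(0,\infty]$ and $t\ge0$,*
$$\delta_{2t}\le\Big(1+\frac{\eta}{2+24L^2P/\lambda^2}\Big)^{-t}\delta_0 .$$

The following converse is proved in Appendix E.

**Theorem 2.** *Fix a probability measure $\nu$ on $\mathcal Y$ and $L,\lambda,\tau>0$. Put $r=\lambda/(2L)$, and suppose that $\vartheta_0=38\lambda^2/(L^2P_r(\nu))<1$. There are an interval $\mathcal X$, a reference measure and a $56L$-Lipschitz cost such that, for every $t$,*
$$\sup\ \delta_t/\delta_0\ge(1-\eta\vartheta_0)^{2t}.$$
*Here $k=2$, the weights are equal, $\boldsymbol\psi_0=0$, and the supremum is over marginals with $\nu/2\le\nu^j\le2\nu$ and $\delta_0>0$.*

**Corollary 1.** *The following are equivalent.*

1. *$P_0(\nu)<\infty$.*
2. *For some $b>0$, the bound $\delta_{2t}\le e^{-b\eta\lambda^2t}\delta_0$ holds for all $t$, $\lambda\le1$ and $\tau$, all $\mathcal X$ and $\pi_{\rm ref}$, all $1$-Lipschitz costs, and all marginals with $\nu/2\le\nu^j\le2\nu$.*

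*Proof.* These marginals satisfy $P_r(\nu^j)\le4P_0(\nu)$, so Theorem 1 gives one implication. For the other, apply Theorem 2 with $L=1/56$ and $\tau=\lambda$. Either $\vartheta_0\ge1/2$ or $(1-\vartheta_0)^4\le e^{-b\lambda^2}$. In both cases $P_{28\lambda}(\nu)$ is bounded uniformly in $\lambda\le1$. Now use (4). ∎

Theorem 1 rests on two ingredients. The first strengthens [11, Proposition 1], which contains only the first of the two divergences below. The second divergence is what removes $c_\infty$ from the rate.

**Proposition 1.** *For every $t\ge0$,*
$$\delta_t-\delta_{t+1}\ge m\sum_jw_j\big[\mathrm{KL}(\nu^j,\nu^j_t)+\mathrm{KL}(\nu^j_{t+1},\nu^j)\big].$$

The second ingredient is a stability estimate for entropic plans. It must hold uniformly over their $\mathcal X$-marginal, since we assume no regularity of the iterates $\mu_t$.

**Definition 1.** A measure $\nu$ is *$(K,\sigma)$-stable* if every balanced triple satisfies $\Sigma\le KJ+\sigma\sqrt J$.

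**Lemma 1.** *Suppose that all marginals are $(K,\sigma)$-stable. Put $M=\lambda+K$ and $J_t=\sum_jw_jJ(\nu^j,\nu^j_t)$. Then*
$$\delta_t\le F(\mu_t)-E(\boldsymbol\psi_t)\le MJ_t+\sigma\sqrt{J_t}.\tag{5}$$
*If $\sigma=0$, then $\delta_{2t}\le(1+m/M)^{-t}\delta_0$. In general, for $t\ge1$,*
$$\delta_{2t}\le e^{-mt/(6M)}\delta_0+\frac{16\sigma^2}{mt}.$$

**Proposition 2.** *If $c$ is $L$-Lipschitz and $r=\lambda/(2L)$, then every $\nu$ is $(K,0)$-stable with $K=\lambda+24L^2P_r(\nu)/\lambda$.*

Proposition 1 and Lemma 1 are proved in Appendix A, and Proposition 2 in Appendix B.

*Proof of Theorem 1.* By Proposition 2, Lemma 1 applies with $\sigma=0$ and $M=2\lambda+24L^2P/\lambda$. Substitute $m=\eta\lambda$. ∎

### 3.1 Approximate Updates

In the free-support implementation of [11], the marginals $\nu_t^j$ are estimated by sampling. Exponential convergence persists down to a level quadratic in the estimation error. The proof is in Appendix A.

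**Proposition 3.** *Suppose that all marginals are $(K,0)$-stable, and let $M=\lambda+K$. If Algorithm 1 evaluates each $\log(d\nu_t^j/d\nu^j)$ with uniform error at most $\zeta$, then*
$$\delta_{2t}\le\big(1+m/(2M)\big)^{-t}\delta_0+5M\zeta^2 .$$

## 4 Smooth Costs and Discrete Marginals

Smoothness of the cost gains a factor of $\lambda$ in the rate. We state the assumptions in a form that allows perturbations of both the cost and the marginals. Recall that $W_\infty(\nu,\tilde\nu)\le h$ means that some coupling moves no point farther than $h$.

**Problem Setting 1.** The set $\mathcal Y\subset\mathbb R^d$ is a convex body. There are constants $L,P>0$, $\Lambda,\omega\ge0$ and $\kappa\ge1$ such that:

1. $|c-\tilde c|\le\lambda$ for some $\tilde c$ that is continuous together with its first two $y$-derivatives and satisfies $|\nabla_y\tilde c|\le L$ and $\nabla_y^2\tilde c\preceq\Lambda I$.
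2. For each $j$ there is a probability measure $\rho^j$ on $\mathcal Y$ such that $P_0(\rho^j)\le P$ and $e^{-\omega|y|^2/2}\rho^j$ is log-concave.
3. $W_\infty(\nu^j,\tilde\nu^j)\le\lambda/L$ for some probability measure with $\kappa^{-1}\rho^j\le\tilde\nu^j\le\kappa\rho^j$.

**Theorem 3.** *In Problem Setting 1, the marginals are $(K,0)$-stable with*
$$K=C\kappa^2\Big(\lambda+L\sqrt{P(1+\omega P)}+\Lambda P\Big).$$
*Hence $\delta_{2t}\le(1+m/(\lambda+K))^{-t}\delta_0$ for all $\tau\in(0,\infty]$.*

The proof is in Appendix C. We give two examples.

First, subtracting a function of $y$ from the cost changes neither $Q_\alpha$ nor $g$, so it does not affect stability. For $c=|x-y|^2$ and $\mathcal X$ inside the ball of radius $R$, we may therefore take $\Lambda=0$ and $L=2R$. Log-concave marginals then have $K=C(\lambda+R\sqrt P)$, whatever the diameter of $\mathcal Y$.

Second, let $c=|x-y|^p$ with $0<p\le2$, and let $\lambda\le1$. The function $\tilde c=(|x-y|^2+\lambda^{2/p})^{p/2}$ satisfies the first condition with $L,\Lambda=O(\lambda^{1-2/p})$. The resulting rate is of order $\eta\lambda^{2/p}$. The same argument applies to $|\sin\pi(x-y)|^p$.

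### 4.1 Point Clouds and Grids

Theorem 3 covers mesh sizes of order $\lambda$. Computations often use much coarser meshes. The next result, proved in Appendix D, holds for every mesh size.

**Theorem 4.** *Let $\mathcal X\subseteq\mathcal Y=[0,1]^d$, $c=|x-y|^2$ and $\lambda\le1$. Suppose that $W_\infty(\nu^j,\tilde\nu^j)\le h$, where each $\tilde\nu^j$ has a density on the cube with values in $[\kappa^{-1},\kappa]$. Then the marginals are $(C\kappa^2d,\ C(\kappa d)^{3/2}h)$-stable. For all $\tau\in(0,\infty]$ and $t\ge1$,*
$$\delta_{2t}\le\exp\Big(-\frac{mt}{C\kappa^2d}\Big)\delta_0+\frac{C\kappa^3d^3h^2}{mt}.$$

**Corollary 2.** *In the setting of Theorem 4, let $\mathcal X$ consist of $N\ge2$ points and let $\pi_{\rm ref}$ be uniform. For $\varepsilon\in(0,1/2)$, take $\tau=\lambda=\varepsilon/(4\log N)$ and $\boldsymbol\psi_0=0$. Among the first*
$$O_{d,\kappa}\Big(\Big(\frac{\log(1/\varepsilon)}{\varepsilon}+\frac{h^2}{\varepsilon^2}\Big)\log N\Big)$$
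*iterates, the one with the smallest $J_t$ minimizes $\sum_jw_jW_2^2(\cdot,\nu^j)$ over probability measures on $\mathcal X$ to within $\varepsilon$.*

For $\varepsilon\ge h^2$, the unmodified method of [2] thus attains on these inputs the $\widetilde O(1/\varepsilon)$ iteration count of the specialized algorithm of [13].

The following lower bounds are proved in Appendix E. Part (b) shows that the second term in Theorem 4 is needed, for a suitable initialization, during a time exponential in $h/\lambda$.

**Proposition 4.** *(a) Let $0<p\le2$, $\mathcal X=\mathcal Y=[0,1]$ and $c=|\sin\pi(x-y)|^p$. Let $\nu$ and $\pi_{\rm ref}$ be uniform. The lower bound of Theorem 2 holds with $\vartheta_0=C_p\lambda^{2/p}$ whenever this is less than one. Here $C_p$ depends only on $p$.*

*(b) Let $1/h$ be an even integer, let $\lambda\le1$, and suppose that $h\le mt\le2^{-12}h^2\lambda^{-1}e^{h/(2\lambda)}$. There are an instance of Theorem 4 with $d=1$ and $k=\kappa=2$, and an initialization, for which $\delta_t\ge2^{-12}h^2/(mt)$.*

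## 5 Conclusion

On compact spaces, the worst-case rate of damped Sinkhorn iterations over Lipschitz costs is governed by a Poincaré constant of the marginals. Smooth costs gain a factor of $\lambda$ for semi-log-concave marginals. For the quadratic cost and densities bounded above and below on a cube, discretization adds a sublinear term proportional to the squared mesh size.

Our lower bounds concern Algorithm 1 only. We leave open whether an accelerated barycenter scheme attains the square root of these rates from an arbitrary initialization.

## A Proofs of Proposition 1, Lemma 1 and Proposition 3

### A.1 Proof of Proposition 1

Take two dual variables $\boldsymbol\psi$ and $\hat{\boldsymbol\psi}$. Write $\mu,\gamma^j$ and $\hat\mu,\hat\gamma^j$ for their measures and plans. The definitions give
$$\lambda\int\mathrm{KL}\big(\hat\gamma^j(\cdot|x),\gamma^j(\cdot|x)\big)\hat\mu(dx)=\int(\hat\phi^j-\phi^j)\,d\hat\mu+\int(\hat\psi^j-\psi^j)\,d\nu^j_{\hat{\boldsymbol\psi}},$$
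$$\tau\,\mathrm{KL}(\hat\mu,\mu)=-\sum_jw_j\int(\hat\phi^j-\phi^j)\,d\hat\mu-\tau\log\frac{Z_{\hat{\boldsymbol\psi}}}{Z_{\boldsymbol\psi}}.$$
Average the first identity over $j$ with weights $w_j$ and add the second. By the chain rule, the resulting left side is at least $m\sum_jw_j\mathrm{KL}(\hat\gamma^j,\gamma^j)$. Passing to the $\mathcal Y$-marginals, we obtain
$$E(\hat{\boldsymbol\psi})-E(\boldsymbol\psi)\ge\sum_jw_j\Big[m\,\mathrm{KL}(\nu^j_{\hat{\boldsymbol\psi}},\nu^j_{\boldsymbol\psi})+\int(\hat\psi^j-\psi^j)\,d(\nu^j-\nu^j_{\hat{\boldsymbol\psi}})\Big].\tag{6}$$
For consecutive iterates, $\hat\psi^j-\psi^j=m\log(d\nu^j/d\nu^j_t)$. The bracket then equals $m\,\mathrm{KL}(\nu^j,\nu_t^j)+m\,\mathrm{KL}(\nu^j_{t+1},\nu^j)$. ∎

### A.2 Proof of Lemma 1

Take $\mu=\mu_t$ and $\boldsymbol\psi=\boldsymbol\psi_t$ in (3), and fix $j$. Let $\phi^*$ and $\alpha$ be given by (1) for the pair $(\mu_t,\nu^j)$. Put $\beta=e^{\phi_t^j/\lambda}\mu_t$. Then
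$$\frac{d\nu^j_t}{d\nu^j}=e^{(\psi^j_t-\psi_\beta)/\lambda},\qquad\nu^j_tQ_\beta=\gamma^j_{\boldsymbol\psi_t},$$
so $(\alpha,\beta,\nu^j_t)$ is balanced for $\nu^j$. The $j$-th bracket in (3) equals
$$\int(\phi^*-\phi^j_t)\,d\mu_t+\int g\,d\nu^j+\int(\psi_\beta-\psi_t^j)\,d\nu^j=\lambda\int\mathrm{KL}(Q^y_\alpha,Q^y_\beta)\,\nu^j(dy)+\lambda\,\mathrm{KL}(\nu^j,\nu^j_t).$$
This is at most $\Sigma+\lambda J$. Stability and Jensen's inequality give (5).

For odd $s$, write $a=\delta_{s-1}$ and $b=\delta_{s+1}$. Proposition 1 and (5) give
$$a-b\ge mJ_s,\qquad b\le\delta_s\le MJ_s+\sigma\sqrt{J_s}.$$
If $\sigma=0$, then $b\le a/(1+m/M)$, which proves the first rate.

If $\sigma>0$, then $J_s\ge b/(2M)$ or $J_s\ge b^2/(4\sigma^2)$. Call the step *geometric* if $b\le a/(1+m/(2M))$. In any other step we have $b\ge a/2$, since $m\le M$, and $a-b\ge mb^2/(4\sigma^2)$. Thus $1/b-1/a\ge m/(8\sigma^2)$.

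At least $t/2$ of the first $t$ double steps have the same type, and the gaps never increase. Hence
$$\delta_{2t}\le\max\Big\{\big(1+\tfrac m{2M}\big)^{-t/2}\delta_0,\ \frac{16\sigma^2}{mt}\Big\}.$$
Finally, use $\log(1+z)\ge2z/3$ on $[0,1/2]$. ∎

### A.3 Proof of Proposition 3

The error changes the $j$-th bracket in (6) by at most
$$2m\zeta\,\mathrm{TV}(\nu^j_{t+1},\nu^j)\le\tfrac m2\mathrm{KL}(\nu^j_{t+1},\nu^j)+m\zeta^2 .$$
Therefore $\delta_{s+1}\le\delta_s+m\zeta^2$ and $\delta_{s-1}-\delta_{s+1}\ge\frac m2J_s-2m\zeta^2$. Inequality (5) holds for any potentials, so $\delta_s\le MJ_s$. Combining these bounds gives
$$\big(1+\tfrac m{2M}\big)\delta_{s+1}\le\delta_{s-1}+\tfrac52m\zeta^2 .$$
Iterating proves the claim. ∎

## B Proof of Proposition 2

We begin with an elementary lemma. Its second part is the perturbation argument of Holley and Stroock [18].

**Lemma 2.** *Let $Q_0,Q_1$ be probability measures with a bounded log-density ratio. Let $\operatorname{osc}u\le A$, and let $\tilde Q_i\propto e^uQ_i$ be probability measures. Then*
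$$\exp\Big|\log\frac{\int e^udQ_1}{\int e^udQ_0}\Big|\le1+(e^A-1)\mathrm{TV}(Q_0,Q_1),\qquad\mathrm{KL}(\tilde Q_0,\tilde Q_1)\le e^A\,\mathrm{KL}(Q_0,Q_1).$$

*Proof.* Normalize so that $0\le u\le A$. Both integrals are at least one, and they differ by at most $(e^A-1)\mathrm{TV}(Q_0,Q_1)$. This gives the first bound.

For the second, let $\ell(z)=e^z-1-z\ge0$. Then
$$\mathrm{KL}(Q_0,Q_1)=\min_{z\in\mathbb R}\int\ell\Big(z+\log\frac{dQ_1}{dQ_0}\Big)dQ_0 .$$
Reweighting shifts the log-density ratio by a constant, and $\tilde Q_0\le e^AQ_0$. ∎

Fix a balanced triple. Write $P=P_r(\nu)$ and $V=\mathbf Ev^2$, with expectations taken under $\nu$. Pinsker's inequality gives $V\le\Sigma/(2\lambda)$.

Apply Lemma 2 to $Q_\alpha^y$ and $Q^y_\beta$ with the function $(c(\cdot,y)-c(\cdot,y'))/\lambda$. Its oscillation is at most $\operatorname{dist}(y,y')/r$, so
$$e^{|g(y')-g(y)|/\lambda}\le1+\big(e^{\operatorname{dist}(y,y')/r}-1\big)v(y).\tag{7}$$

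Let $u=\operatorname{median}(g)-g$ and $f=e^{u/K}-1$. Both are Lipschitz and have median zero. Since $K\ge\lambda$, we have $(1+z)^{\lambda/K}\le1+\lambda z/K$ for $z\ge0$. Together with (7) and $v\le1$, this yields
$$|\nabla_ru|\le2Lv,\qquad|\nabla_rf|\le\frac{2L}K(1+f)v\le\frac{2L}K(v+|f|).$$
The Poincaré inequality at scale $r$ now gives
$$\mathbf Eu^2\le8PL^2V,\qquad\mathbf Ef^2\le\frac{16PL^2}{K^2}(V+\mathbf Ef^2).$$
Because $K^2\ge96PL^2$, the second bound implies $\mathbf Ef^2\le20PL^2V/K^2$.

For real $z$ we have $2\ell(z)\le\max\{z^2,(e^z-1)^2\}$. Hence $\ell(2z)=(e^z-1)^2+2\ell(z)\le2(e^z-1)^2+z^2$, and
$$\log\mathbf Ee^{2u/K}-\frac2K\mathbf Eu\le\mathbf E\,\ell(2u/K)\le\frac{48PL^2V}{K^2}.$$
By (2) and the Donsker–Varadhan inequality,
$$\Sigma=\int u\,d(\nu'-\nu)\le\frac K2\mathrm{KL}(\nu',\nu)+\frac{24PL^2V}K\le\frac K2J+\frac{12PL^2}{\lambda K}\Sigma .$$
The last coefficient is at most $1/2$, so $\Sigma\le KJ$. ∎

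## C Proof of Theorem 3

Fix one marginal and drop its index. Set
$$a=\omega+1/P,\qquad K_0=L\sqrt{P(1+\omega P)}+\Lambda P=aP\Big(\frac L{\sqrt a}+\frac\Lambda a\Big).$$
Fix a balanced triple. A tilde on $\psi$, $Q$ or $g$ means that it is computed with the cost $\tilde c$. Define the continuous functions
$$q(y)=\lambda J(\tilde Q^y_\alpha,\tilde Q^y_\beta),\qquad\xi=\min\{q,L/\sqrt a\}.$$
We need two lemmas, proved at the end of this appendix. The second follows the approach of Bobkov and Ledoux [5] to exponential integrability.

**Lemma 3.** $\operatorname{Var}_\rho\tilde g\le CK_0\int\xi\,d\rho$.

**Lemma 4.** *Let $\pi,\pi'$ be probability measures on $\mathcal Y$ with $P_0(\pi)\le P_1$, and put $I=\mathrm{KL}(\pi',\pi)$. Every $L_1$-Lipschitz function $f$ satisfies*
$$\Big|\int f\,d(\pi-\pi')\Big|\le9\sqrt{I\operatorname{Var}_\pi f}+4L_1\sqrt{P_1}\,I .$$

*Proof of Theorem 3.* Couple $Y\sim\nu$ and $\tilde Y\sim\tilde\nu$ so that $|Y-\tilde Y|\le\lambda/L$. The function $c(\cdot,Y)-\tilde c(\cdot,\tilde Y)$ has oscillation at most $4\lambda$. Lemma 2 gives
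$$|g(Y)-\tilde g(\tilde Y)|\le e^4\lambda v(Y),\qquad q(\tilde Y)\le e^4\lambda J(Q_\alpha^Y,Q^Y_\beta).\tag{8}$$

By the Hellinger bound, the set $\{d\nu'/d\nu<1/2\}$ has $\nu$-measure at most $12J$. On this set we use $\xi\le L/\sqrt a\le K_0$. Outside it we use (8) and $\nu\le2\nu'$. This gives $\int\xi\,d\tilde\nu\le C(\Sigma+K_0J)$. Lemma 3 then yields
$$\operatorname{Var}_{\tilde\nu}\tilde g\le C\kappa^2K_0(\Sigma+K_0J).\tag{9}$$

Reweight the coupling by $(d\nu'/d\nu)(Y)$, and let $\tilde\nu'$ be the new law of $\tilde Y$. Data processing gives $\mathrm{KL}(\tilde\nu',\tilde\nu)\le J$. By (2) and (8),
$$\Sigma\le\int\tilde g\,d(\tilde\nu-\tilde\nu')+e^4\lambda\int v\,d|\nu-\nu'| .$$
The Cauchy–Schwarz, Hellinger and Pinsker inequalities bound the last integral by
$$\Big(2J\int v^2\,d(\nu+\nu')\Big)^{1/2}\le\sqrt{\Sigma J/\lambda}.$$
For the first integral, use Lemma 4 with $L_1=2L$ and $P_1=\kappa^2P$, followed by (9). Altogether,
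$$\Sigma\le C\kappa\sqrt{(\lambda+K_0)\Sigma J}+C\kappa K_0J .$$
Young's inequality gives $\Sigma\le C\kappa^2(\lambda+K_0)J$. The rate follows from Lemma 1. ∎

### C.1 Proof of Lemma 3

**A bound along lines.** Parametrize a segment in $\mathcal Y$ by arc length, and let primes denote derivatives along it. For $s\in[0,1]$, let $\tilde\psi_s$ and $\tilde Q_s$ correspond to the measure $e^{sG/\lambda}\alp$, that is, to $\alpha^{1-s}\beta^s$. With moments taken under $\tilde Q_s^y$, differentiation gives
$$\tilde\psi_s'=\mathbf E_s\tilde c',\qquad\partial_s\tilde\psi_s'=\frac{\operatorname{Cov}_s(G,\tilde c')}\lambda,\qquad\tilde\psi_s''=\mathbf E_s\tilde c''-\frac{\operatorname{Var}_s\tilde c'}\lambda,\qquad q=\int_0^1\frac{\operatorname{Var}_sG}\lambda\,ds .$$

Put $W_0=\lambda^{-1}\int_0^1\operatorname{Var}_s(\tilde c')\,ds$. Cauchy–Schwarz gives $(\tilde g')^2\le qW_0$, and we also have $(\tilde g')^2\le4L^2$. Since $|\tilde\psi_s'|\le L$ and $\tilde c''\le\Lambda$, the function $W=W_0+4L\sqrt a$ satisfies
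$$(\tilde g')^2\le\xi W,\qquad\int_z^yW\le2L+(\Lambda+4L\sqrt a)(y-z)\quad\text{for }z\le y.\tag{10}$$

**One dimension.** Call a probability measure *$a$-strongly log-concave* if it is $e^{-a|y|^2/2}$ times a log-concave measure. Let $\pi$ be such a measure on a segment, with density $p$, and place its median at $0$. Its variance is at most $1/a$. The bound $p(0)^2\ge1/(12\operatorname{Var}\pi)$ from [4] gives $2p(0)\ge\chi:=\sqrt a/2$.

Log-concave densities have increasing hazard rates. For $z,u\ge0$, it follows that
$$\pi[z,\infty)\le p(z)/\chi,\qquad\pi[z+u,\infty)\le e^{-\chi u}\pi[z,\infty).$$
Hence $\int_z^\infty e^{\chi(y-z)/2}\pi(dy)\le2p(z)/\chi$.

For $y\ge0$, Cauchy–Schwarz and (10) give
$$(\tilde g(y)-\tilde g(0))^2\le\Big(\int_0^yW(z)e^{-\chi(y-z)/2}dz\Big)\Big(\int_0^y\xi(z)e^{\chi(y-z)/2}dz\Big).$$
Writing the exponential weight as an average of interval indicators, we bound the first factor by $2L+2(\Lambda+4L\sqrt a)/\chi$. Integrate in $y$ and treat $y\le0$ symmetrically. The result is
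$$\operatorname{Var}_\pi\tilde g\le K_1\int\xi\,d\pi,\qquad K_1=C\Big(\frac L{\sqrt a}+\frac\Lambda a\Big).\tag{11}$$

**Strongly log-concave measures.** We use the localization theorem of [17] in the following form, from [14]. Let $f_1,f_2$ be continuous on $\mathcal Y$. Suppose that $\int f_1\ge0$ implies $\int f_2\le0$ for all log-concave measures supported on a segment or a point of $\mathcal Y$. Then the same implication holds for all log-concave measures on $\mathcal Y$.

Let $\pi$ be $a$-strongly log-concave on $\mathcal Y$, and let $g_0=\int\tilde g\,d\pi$. Take
$$f_1=(g_0-\tilde g)e^{-a|y|^2/2},\qquad f_2=\big((\tilde g-g_0)_+^2-K_1\xi\big)e^{-a|y|^2/2}.$$
If $\tilde g$ has mean at most $g_0$, then the mean of $(\tilde g-g_0)_+^2$ is at most the variance of $\tilde g$. Thus (11) verifies the hypothesis on segments, and it is trivial for points. Repeating the argument for $-\tilde g$ shows that (11) holds for $\pi$, with $2K_1$ in place of $K_1$.

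**The measure $\rho$.** We use the Gaussian decomposition underlying the proximal sampler [7]. Let $Y\sim\rho$, $s=\omega+a$ and $Z=Y+s^{-1/2}\mathcal N$, where $\mathcal N$ is an independent standard Gaussian vector. The law of $Y$ given $Z$ is $a$-strongly log-concave.

For bounded $u$, put $U(y)=\mathbf E[u(Z)|Y=y]$. Gaussian integration by parts gives $|\nabla U|^2\le s\operatorname{Var}(u(Z)|Y)$. The Poincaré inequality therefore gives
$$\operatorname{Var}U(Y)\le sP\big(\operatorname{Var}u(Z)-\operatorname{Var}U(Y)\big).$$
So conditional expectation has squared norm at most $sP/(1+sP)$ on centered functions, and so does its adjoint. Consequently,
$$\operatorname{Var}_\rho\tilde g\le(1+sP)\,\mathbf E\operatorname{Var}(\tilde g(Y)|Z)\le2(1+sP)K_1\int\xi\,d\rho .$$
Since $1+sP=2aP$, the lemma follows. ∎

### C.2 Proof of Lemma 4

Let $u=(f-\operatorname{median}f)/(2L_1\sqrt{P_1})$ and $A=\mathbf E_\pi[e^u\mathbf 1_{u\ge1}]$. The function $U=(e^{u/2}-e^{1/2})_+$ has median zero. The Poincaré inequality gives $\mathbf EU^2\le A/8$. Hence
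$$A\le2\,\mathbf EU^2+2e\,\pi(u\ge1)\le A/4+2e\,\mathbf Eu^2,$$
and so $A\le8\,\mathbf Eu^2$.

For $z\in(0,1]$ we have $\ell(zu)\le z^2(u^2+e^u\mathbf 1_{u\ge1})$. Therefore $\log\mathbf Ee^{zu}\le z\mathbf Eu+18z^2\operatorname{Var}u$. The Donsker–Varadhan inequality gives
$$\int u\,d(\pi'-\pi)\le\inf_{0<z\le1}\big(18z\operatorname{Var}u+I/z\big)\le9\sqrt{I\operatorname{Var}u}+2I .$$
Rescale, and apply the same argument to $-f$. ∎

## D Proofs of Theorem 4 and Corollary 2

Fix one marginal and a balanced triple. For $s\in[0,1]$ and $y\in\mathbb R^d$, define
$$f_s(y)=\lambda\log\int e^{(2\langle x,y\rangle-|x|^2+sG(x))/\lambda}\alpha(dx).$$
This function is jointly convex in $(s,y)$. Its partial derivatives in $y$ lie in $[0,2]$, so its oscillation on the cube is at most $B=2d$. We have $g=f_1-f_0$.

Put $\bar f=(f_0+f_1)/2$ and $b=\bar f-f_{1/2}$. Then $b\ge0$ on all of $\mathbb R^d$. On the cube, Jensen's inequality gives
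$$b(y)=-\lambda\log\int\sqrt{dQ^y_\alpha\,dQ^y_\beta}\le\frac\lambda2\mathrm{KL}(Q^y_\alpha,Q_\beta^y),\qquad\text{so}\qquad2\int b\,d\nu\le\Sigma.\tag{12}$$

**The continuous estimate.** As in [10, 12], we use the Prékopa–Leindler inequality. We need its midpoint form, because the function $b$ can be transferred to a point cloud. We claim that, for Lebesgue measure on the cube,
$$\operatorname{Var}g\le CB\int b\,dy.\tag{13}$$

If $b\ge B$ throughout the cube, this follows from $\operatorname{osc}g\le2B$. Otherwise $b\le3B$ throughout, since $\operatorname{osc}b\le2B$. Let $p_i\propto e^{-f_i/B}$, $i=0,1$, be probability densities on the cube. They take values in $[1/e,e]$. Joint convexity and the Prékopa–Leindler inequality give $\int\sqrt{p_0p_1}\,e^{b/B}\ge1$. Therefore
$$\frac{\operatorname{Var}g}{B^2}\le\int\Big(\log\frac{p_0}{p_1}\Big)^2\le C\Big(1-\int\sqrt{p_0p_1}\Big)\le C\int\sqrt{p_0p_1}\,(e^{b/B}-1)\le\frac CB\int b .$$
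This proves (13).

**Transfer to the point cloud.** Couple $Y\sim\nu$ and $\tilde Y\sim\tilde\nu$ with $|Y-\tilde Y|\le h$. Let $Y^*=2Y-\tilde Y$. Since $b(Y^*)\ge0$ and $f_{1/2}$ is convex,
$$b(\tilde Y)\le2b(Y)+\big[\bar f(\tilde Y)+\bar f(Y^*)-2\bar f(Y)\big].$$

Let $D(y)=\bar f(y)-\bar f(\tilde Y)-\langle\nabla\bar f(\tilde Y),y-\tilde Y\rangle$, which is convex and nonnegative. The bracket equals $D(Y^*)-2D(Y)\le D(Y^*)$. With $u=2h\sqrt d$, the point $Y^*$ lies in the convex hull of the points $\tilde Y\pm ue_i$. Thus
$$D(Y^*)\le\sum_{i=1}^d\big[\bar f(\tilde Y+ue_i)+\bar f(\tilde Y-ue_i)-2\bar f(\tilde Y)\big].$$

The $i$-th second difference is nonnegative. Its integral over a line parallel to $e_i$ equals $u^2$ times the total increase of $\partial_i\bar f$ on that line, so it is at most $2u^2$. It follows that $\mathbf ED(Y^*)\le8\kappa d^2h^2$. With (12), we obtain
$$\int_{[0,1]^d}b\,dy\le\kappa\,\mathbf Eb(\tilde Y)\le\kappa\Sigma+8\kappa^2d^2h^2 .$$
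Since $g$ is $2\sqrt d$-Lipschitz, (13) now gives
$$\operatorname{Var}_\nu g\le2\operatorname{Var}_{\tilde\nu}g+8dh^2\le C\kappa^2d\,\Sigma+C\kappa^3d^3h^2.\tag{14}$$

**Stability.** Let $n=d\nu'/d\nu$, and center $g$ under $\nu$. Insert $1-n=2(1-\sqrt n)-(1-\sqrt n)^2$ into (2). This gives
$$\Sigma\le2\sqrt{J\operatorname{Var}_\nu g}+2BJ .$$
By (14) and Young's inequality, $\Sigma\le C\kappa^2d\,J+C(\kappa d)^{3/2}h\sqrt J$. Lemma 1 completes the proof of Theorem 4. ∎

*Proof of Corollary 2.* Each relative entropy appearing in $F$ is at most $\log N$. Hence $F$ exceeds the unregularized objective by an amount between $0$ and $\varepsilon/2$.

Let $M$ and $\sigma$ be the constants just obtained. Choose $t$ of the stated order so that $\delta_{2t}\le\varepsilon$ and $mt\ge\max\{4M,16\sigma^2/\varepsilon\}$. Sum the inequalities $mJ_s\le\delta_{s-1}-\delta_{s+1}$ over odd $s\in(2t,4t)$. This shows that $\min_{s\le4t}J_s\le\varepsilon/(mt)$. At a minimizing index, (5) gives $F(\mu_s)-\min F\le\varepsilon/2$. ∎

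## E Proofs of Theorem 2 and Proposition 4

All examples come from one construction. Fix $c$, $\nu$ and $\alpha$, let $(X,Y)\sim\nu Q_\alpha$, and let $\mu$ be the law of $X$. Set $\pi_{\rm ref}\propto e^{\phi_{\psi_\alpha}/\tau}\mu$, where $\phi_{\psi_\alpha}$ is computed with $\nu$.

Take two equally weighted marginals $\nu^j=n^j\nu$, and write the potentials as $\psi^j=\psi_\alpha+\lambda(H^j-\log n^j)$. Substitution gives
$$E(\boldsymbol\psi)=\text{const}+\lambda\Big[\frac12\sum_j\int H^jd\nu^j-\Phi(H)\Big],\tag{15}$$
$$\Phi(H)=\frac\tau\lambda\log\mathbf E\exp\Big(\frac\lambda{2\tau}\sum_j\log\mathbf E[e^{H^j(Y)}|X]\Big).$$
For $\tau=\infty$, take the limiting expression. The density of $\nu^j_{\boldsymbol\psi}$ with respect to $\nu$ is
$$N^j(H)(y)=e^{H^j(y)}\,\mathbf E\Big[\frac{(d\mu_{\boldsymbol\psi}/d\mu)(X)}{\mathbf E[e^{H^j(Y)}|X]}\ \Big|\ Y=y\Big].$$
The maps $\Phi$ and $N$ are smooth in the uniform norm and do not depend on $n$. Algorithm 1 becomes
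$$H^j_{t+1}=H_t^j-\eta\log\big(N^j(H_t)/n^j\big).$$

**Lemma 5.** *Suppose that*
$$\vartheta=\inf_f\frac{\mathbf E\operatorname{Var}(f(Y)|X)}{\operatorname{Var}f(Y)}<1 .$$
*There is a family of marginals with $n^j\to1$ uniformly such that, starting from $\psi^j_0=\psi_\alpha$, we have $\delta_t/\delta_0\to(1-\eta\vartheta)^{2t}$ for every fixed $t$.*

*Proof.* The operator $\mathcal Tf=\mathbf E[\mathbf E[f(Y)|X]|Y]$ is positive semidefinite and has a continuous, strictly positive kernel. It therefore has a continuous centered eigenfunction $f$, of unit variance, with eigenvalue $1-\vartheta\in(0,1)$.

Put $\boldsymbol f=(f,-f)$. For small $a>0$, define $n^j=N^j(a\boldsymbol f)$. At $H=a\boldsymbol f$ all marginal constraints hold, so this point is optimal and has zero duality gap.

In the direction $\boldsymbol f$, the first variation of $\mu_{\boldsymbol\psi}$ at $H=0$ vanishes. Hence
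$$N'(0)\boldsymbol f=(I-\mathcal T)\boldsymbol f=\vartheta\boldsymbol f,\qquad\Phi''(0)[\boldsymbol f,\boldsymbol f]=\vartheta .$$
The initialization is $H_0=\log n=a\vartheta\boldsymbol f+O(a^2)$. By induction, for fixed $t$,
$$H_t-a\boldsymbol f=-a(1-\vartheta)(1-\eta\vartheta)^t\boldsymbol f+O(a^2).$$
Expanding (15) at its maximizer gives
$$\delta_t=\tfrac12\lambda\vartheta a^2(1-\vartheta)^2(1-\eta\vartheta)^{2t}+O(a^3).$$
Let $a\to0$. ∎

### E.1 Proof of Theorem 2

Choose a Lipschitz function $f$ with $\operatorname{Var}_\nu f\ge\frac12P_r(\nu)\int|\nabla_rf|^2d\nu>0$. We construct a Lipschitz cost under which $X$ predicts $f(Y)$ accurately. The construction adapts the smooth sensitivity mechanism from differential privacy [19]. Define
$$S(y)=\sup_{z,z'}|f(z)-f(z')|\,e^{-(\operatorname{dist}(y,z)+\operatorname{dist}(y,z'))/r}>0 .$$
Writing $u=\operatorname{dist}(y,z)/r$, the triangle inequality gives
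$$S(y)\le2r|\nabla_rf|(y),\qquad S(y)\le e^{2u}S(z),\qquad|f(y)-f(z)|\le e^uS(z).$$

Consider the probability density on $\mathbb R$
$$p(x|y)=\frac{3S(y)^3}{2\,(S(y)+|x-f(y)|)^4}.$$
Its second moment about $f(y)$ is $S(y)^2$, and it gives mass $7/8$ to $[f(y)-S(y),f(y)+S(y)]$. The bounds on $S$ imply
$$S(y)+|x-f(y)|\le2e^{2u}\big(S(z)+|x-f(z)|\big),$$
and hence $p(x|z)\le16e^{14u}p(x|y)$. It follows that
$$\bar p(x,y)=\sup_zp(x|z)\,e^{-14\operatorname{dist}(y,z)/r}$$
lies between $p$ and $16p$. Moreover, $\log\bar p$ is $(14/r)$-Lipschitz in $y$.

Let $\mathcal X$ be a compact interval containing all the intervals $[f(y)-S(y),f(y)+S(y)]$. Normalize $\bar p(\cdot,y)$ to a probability density $q(\cdot|y)$ on $\mathcal X$. Then $q\le19p$, and $\log q$ is $(28/r)$-Lipschitz in $y$.

The cost $c=-\lambda\log q$ is continuous and $56L$-Lipschitz. If $\alpha$ is Lebesgue measure on $\mathcal X$, then $\psi_\alpha=0$ and $Q^y_\alpha$ has density $q(\cdot|y)$. Finally,
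$$\mathbf E\operatorname{Var}(f(Y)|X)\le\mathbf E(f(Y)-X)^2\le19\,\mathbf ES(Y)^2\le\frac{152r^2}{P_r(\nu)}\operatorname{Var}_\nu f .$$
Thus $\vartheta\le\vartheta_0$, and Lemma 5 proves the theorem. ∎

### E.2 Proof of Proposition 4

**(a)** Take $\alpha$ uniform. By translation invariance on the circle, $\pi_{\rm ref}$ is uniform and $\psi_\alpha$ is constant. Adding constants to the initialization does not change the gaps.

Modulo one, $X-Y$ has density proportional to $e^{-|\sin\pi z|^p/\lambda}$. Since $2|z|\le|\sin\pi z|\le\pi|z|$ for $|z|\le1/2$, rescaling gives $\mathbf E\sin^2\pi(X-Y)=O_p(\lambda^{2/p})$. For $f(y)=\sin2\pi y$,
$$\mathbf E\operatorname{Var}(f(Y)|X)\le\mathbf E(f(Y)-f(X))^2\le4\,\mathbf E\sin^2\pi(X-Y).$$
Hence $\vartheta\le C_p\lambda^{2/p}$, and Lemma 5 applies.

**(b)** Let $\mathcal X=\{0,1\}$, and let $\alpha$ be counting measure. Let $\nu$ be uniform on the points $(i-\frac12)h$, $1\le i\le1/h$. Put $f(y)=\operatorname{sign}(\frac12-y)$ and
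$$a=\frac h{512mt}\le\frac14,\qquad n^1=1+af,\qquad n^2=1-af .$$
Both marginals are within $W_\infty$ distance $h$ of densities with values in $[1/2,2]$. Initialize at $H_0=0$, so that $\nu^j_0=\nu$. Only the values of the potentials at the atoms matter, so we may extend them continuously.

We first bound $\delta_0$ from below. At every atom, $|c(1,y)-c(0,y)|\ge h$. So $q=\Pr(f(X)\ne f(Y))\le e^{-h/\lambda}$. By symmetry, this probability is unchanged by conditioning on $X$. For $H=(sf,-sf)$,
$$\Phi(H)=\tfrac12\log\big(1+q(1-q)(e^s-e^{-s})^2\big)\le\tfrac12qe^{2s}.$$
Take $s=h/(4\lambda)$ in (15). The assumed upper bound on $mt$ gives
$$\delta_0\ge\frac{ah}4-\frac\lambda2e^{-h/(2\lambda)}\ge\frac{3ah}{16}.$$

It remains to bound the progress $\Delta=\delta_0-\delta_t$. Apply (6) with $\hat{\boldsymbol\psi}=\boldsymbol\psi_0$ and $\boldsymbol\psi=\boldsymbol\psi_t$, and use $|\nu^j-\nu_0^j|\le2a\nu^j$. This gives
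$$\Delta\le2a\sum_jw_j\int|\psi_t^j-\psi^j_0|\,d\nu^j .$$
For any two equivalent probability measures,
$$\int\Big|\log\frac{d\pi}{d\pi'}\Big|\,d\pi\le\mathrm{KL}(\pi,\pi')+2\,\mathrm{TV}(\pi,\pi')\le\mathrm{KL}(\pi,\pi')+\sqrt{2\,\mathrm{KL}(\pi,\pi')}.$$
Let $I_i=\sum_jw_j\mathrm{KL}(\nu^j,\nu^j_i)$. Proposition 1 gives $m\sum_{i<t}I_i\le\Delta$. Therefore
$$\Delta\le2am\sum_{i<t}\big(I_i+\sqrt{2I_i}\big)\le2a\big(\Delta+\sqrt{2mt\Delta}\big).$$
Since $a\le1/4$, we obtain $\Delta\le32a^2mt=ah/16$. Hence $\delta_t\ge ah/8=2^{-12}h^2/(mt)$. ∎
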